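# Vanishing shapes, unbounded deformations and non-stationary limits of $W^{1,\infty}$-steepest descent in PDE constrained shape optimisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small planar shapes vanish under steepest descent in the Lipschitz topology. They keep their form and jump through the hold-all domain according to an explicit law. For an open set of data, three such shapes perform a braid, which forces the deformations to grow exponentially for every choice of descent directions. Thus the boundedness hypothesis in the known convergence theorem for the shapes can fail robustly. We also show that the theorem is false without this hypothesis.

***Keywords:*** PDE constrained shape optimisation, $W^{1,\infty}$-steepest descent, vanishing shapes, braids

***MSC subject classification:*** 49Q10, 35Q93, 37E30

## 1 Introduction

In this article we study the long-time behaviour of a descent method for the shape optimisation problem
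$$
\min \mathcal J(\Omega):=\int_\Omega j(x,u,\nabla u)\,dx,\qquad -\Delta u+g(u)=f \text{ in }\Omega,\quad u=0\text{ on }\partial\Omega, \tag{1.1}
$$
where $\Omega$ ranges over the open subsets of a convex hold-all domain $D\subset\mathbb R^2$. The method is due to Deckelnick, Herbert and Hinze [DHH22, DHH24]. It deforms a reference domain $\hat\Omega$ into the sets $\Omega^k=\Phi^k(\hat\Omega)$, where $\Phi^{k+1}=(\mathrm{id}+t_kV^k)\circ\Phi^k$, the step size $t_k$ comes from the Armijo rule, and
$$
V^k\in\operatorname{arg\,min}\{\mathcal J'(\Omega^k)[V]: V\in W^{1,\infty}_0(D,\mathbb R^2),\ |DV|\le1\text{ a.e.}\}. \tag{1.2}
$$
In [DHH26] the same authors prove that $\|\mathcal J'(\Omega^k)\|\to0$. For a Lipschitz set $\hat\Omega\Subset D$ they also prove that a subsequence of the shapes converges in the Hausdorff complementary metric to a stationary shape, possibly the empty set, provided that
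$$
\sup_k\|\Phi^k\|_{W^{1,\infty}}<\infty. \tag{1.3}
$$
In one of their experiments the shape vanishes, while (1.3) appears to hold.

We ask how a shape vanishes under this method, and what it does to the surrounding deformation as it vanishes. Our main results are that

- small components of $\Omega^k$ shrink geometrically and keep their form, while their positions follow a normalised gradient iteration for $j(\cdot,0,0)$ whose steps do not tend to zero, see Theorem 3.2;
- for every $D$ and an open set of data, which contains polynomial integrands and tracking functionals, *every* choice of directions in (1.2) gives $\|D\Phi^k\|_{L^1}\ge c\lambda^k$ with $\lambda>1$, see Theorem 3.5;
- for a smooth integrand, a simply connected polygon $\hat\Omega$ and a suitable choice of directions in (1.2), the whole sequence $(\Omega^k)$ converges to a polygon that is not stationary, see Theorem 3.7.

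Hence (1.3) cannot be secured by a good selection among the minimisers in (1.2), and it cannot be deleted from [DHH26, Theorem 3.6]. The last two results differ in scope. The second uses a reference domain with three components, and its limit is empty. The third exploits the non-uniqueness in (1.2), and we do not know whether a non-stationary limit can be forced for all choices.

The closest earlier works are [DHH26] and the finite element analysis in [DHH25], where convergence of the shapes is likewise obtained under bounds on the deformations. A shrinking hole and the accompanying loss of mesh quality are reported numerically in [HHK26]. We are not aware of an earlier analysis of vanishing shapes for this method. Their behaviour differs from that under curve shortening flow, where convex curves become round and shrink to a point [GH86].

The main difficulty is that $V^k$ is neither unique nor explicit. Optimality controls it on a small component only in an integral sense, so thin parts of the component might be drawn out. We control this effect by an $L^\alpha$-estimate on the reference domain with $\alpha$ slightly larger than $2$.

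That three rods moving in a plait stretch material lines exponentially is a consequence of Thurston's theory of surface homeomorphisms, and we take the idea from the work of Boyland, Aref and Stremler on stirring [BAS00]. We include a short proof based on Fox's colourings [Fox70]. Similarly, comb-like sets are classical examples for the discontinuity of the area under Hausdorff convergence. What is new in both cases is that the descent method itself produces these objects. For background on shape optimisation we refer to [HP18].

## 2 Preliminaries

### 2.1 Setting of the problem

Let $D\subset\mathbb R^2$ be open, bounded and convex, and put $\delta(x):=\operatorname{dist}(x,\partial D)$. For open $\Omega\subset D$ the state $u\in H^1_0(\Omega)\cap L^\infty(\Omega)$ is defined by
$$
\int_\Omega\nabla u\cdot\nabla\eta+g(u)\eta\,dx=\int_\Omega f\eta\,dx\qquad\text{for all }\eta\in H^1_0(\Omega). \tag{2.1}
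$$
We assume that $f\in W^{1,\infty}(D)$, that $g\in C^2(\mathbb R)$ with $g'\ge0$, and that $j\in C^2(\bar D\times\mathbb R\times\mathbb R^2)$ satisfies the growth conditions [DHH26, (2.2)–(2.6)] with constant functions $\varphi_1,\dots,\varphi_5$. We set
$$
j_0:=j(\cdot,0,0).
$$
By [DHH26, Lemma 2.1] the state exists, is unique, and satisfies $|u|\le c^\star$ with $c^\star$ independent of $\Omega$. Beyond this, we use the growth conditions only through the following consequences. For some $q\in[2,\infty)$ and all $|u|\le c^\star$,
$$
|j-j_0|+|j_x-\nabla j_0|\le c(|u|+|z|+|z|^2),\quad |j_u|\le c(1+|z|^{2-\frac2q}),\quad |j_z|\le c(1+|z|). \tag{2.2}
$$
The shape derivative is [DHH26, (2.8)]
$$
\begin{aligned}
\mathcal J'(\Omega)[V]={}&\int_\Omega j\operatorname{div}V+j_x\cdot V-j_z\cdot DV^{\mathsf T}\nabla u\,dx\\
&+\int_\Omega(DV+DV^{\mathsf T}-\operatorname{div}V\,I)\nabla u\cdot\nabla p-g(u)p\operatorname{div}V+\operatorname{div}(fV)p\,dx,
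\end{aligned}\tag{2.3}
$$
where $j$ and its derivatives are evaluated at $(x,u,\nabla u)$, and $p\in H^1_0(\Omega)$ solves
$$
\int_\Omega\nabla p\cdot\nabla\eta+g'(u)p\eta\,dx=\int_\Omega j_u\eta+j_z\cdot\nabla\eta\,dx\qquad\text{for all }\eta\in H^1_0(\Omega). \tag{2.4}
$$

Matrices carry the spectral norm. We write $\mathcal B$ for the set of competitors in (1.2). As $D$ is convex, $\mathcal B$ consists of the $1$-Lipschitz maps $\bar D\to\mathbb R^2$ that vanish on $\partial D$. In particular $|V|\le\delta$ for $V\in\mathcal B$. We construct such maps with Kirszbraun's theorem [Fed69, 2.10.43]: a $1$-Lipschitz map from a subset of $\mathbb R^2$ into $\mathbb R^2$ has a $1$-Lipschitz extension to $\mathbb R^2$.

On sets of small area the state equation contributes only to higher order.

**Lemma 2.1.** *For all open $\Omega\subset D$ and all $V\in\mathcal B$,*
$$
\Big|\mathcal J(\Omega)-\int_\Omega j_0\,dx\Big|+\Big|\mathcal J'(\Omega)[V]-\int_\Omega\operatorname{div}(j_0V)\,dx\Big|\le c|\Omega|^{3/2}.
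$$

*Proof.* Let $m=|\Omega|\le|D|$. For $\eta\in H^1_0(\Omega)$ the Sobolev inequality $\|\eta\|_{L^2}\le c\|\nabla\eta\|_{L^1}$ and Hölder's inequality give $\|\eta\|_{L^1}\le cm\|\nabla\eta\|_{L^2}$. Testing (2.1) with $u$ therefore yields $\|\nabla u\|_{L^2}\le cm$. With $q'=\frac q{q-1}\le2$ we deduce from (2.2) that
$$
\|j_u\|_{L^{q'}(\Omega)}+\|j_z\|_{L^2(\Omega)}\le cm^{1/2}.
$$
Testing (2.4) with $p$ and using $H^1_0(D)\hookrightarrow L^q(D)$ gives $\|\nabla p\|_{L^2}\le cm^{1/2}$. By (2.2) and (2.3), both differences are bounded by
$$
c\int_\Omega|u|+|\nabla u|+|\nabla u|^2+|\nabla u||\nabla p|+|p|\,dx\le cm^{3/2}.\qquad\square
$$

### 2.2 Descent algorithm

**Algorithm 2.1** ([DHH26]). Fix $\gamma\in(0,1)$ and start from $\Omega^0=\hat\Omega$, $\Phi^0=\mathrm{id}$. While $\mathcal J'(\Omega^k)\ne0$:

1. Select any minimiser $V^k$ of $\mathcal J'(\Omega^k)$ on $\mathcal B$.
2. Let $t_k$ be the largest $t\in\{\frac12,\frac14,\dots\}$ with $\mathcal J((\mathrm{id}+tV^k)(\Omega^k))-\mathcal J(\Omega^k)\le\gamma t\,\mathcal J'(\Omega^k)[V^k]$.
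3. Put $\Phi^{k+1}=(\mathrm{id}+t_kV^k)\circ\Phi^k$ and $\Omega^{k+1}=\Phi^{k+1}(\hat\Omega)$.

Any sequence obtained in this way is called a *run*. The maps $\Phi^k$, extended by the identity outside $D$, are bi-Lipschitz homeomorphisms of $\mathbb R^2$. Convergence of $\Omega^k$ in the Hausdorff complementary metric means Hausdorff convergence of the compact sets $\bar D\setminus\Omega^k$.

The next lemma compares one step with a pure contraction.

**Lemma 2.2.** *Let $A\in\mathbb R^{2\times2}$ with $|A|\le1$, and let $0<t\le\frac12$. Then $G:=\frac{I+tA}{1-t}$ and $e:=2+\operatorname{tr}A\geq 0$ satisfy*
$$
1\le|G|\le\det G\le1+2e,\qquad|G|\le\frac{1+t}{1-t},\qquad|G-I|^2\le2e.
$$

*Proof.* We have $\det G>0$, and both singular values of $G$ lie in $[1,\frac{1+t}{1-t}]$. In particular $|G|\le\det G$. Write $G=I+sE$ with $E=I+A$ and $s=\frac t{1-t}\le1$. The Frobenius norm satisfies $|E|_F^2=2+2\operatorname{tr}A+|A|_F^2\le2e$. Hence $|G-I|^2\le 2e$ and $\det E\le e$, so that $\det G=1+se+s^2\det E\le1+2e$. $\square$

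## 3 Asymptotic behaviour of the descent algorithm

We first describe the evolution of small components. We then use this description to violate (1.3), and finally show that (1.3) cannot be dropped.

### 3.1 Vanishing shapes

**Definition 3.1.** Let $a=(a_1,\dots,a_N)\in D^N$ and $\rho>0$.

a) We call $a$ *$\rho$-admissible* if $\delta(a_i)\ge\rho$ and $j_0(a_i)\ge\rho$ for all $i$, and $|a_i-a_l|\ge\rho$ for $i\ne l$.

b) We call $a$ *free* if $|a_i-a_l|>\delta(a_i)+\delta(a_l)$ for $i\ne l$.

The following condition will guarantee that the first trial step is accepted:
$$
\gamma<\tfrac34\qquad\text{and}\qquad\operatorname{diam}(D)\max_{\bar D}|\nabla j_0|<(3-4\gamma)\min_{\bar D}j_0. \tag{3.1}
$$

**Lemma 3.1.** *There are $R_0,c>0$ and $\tau\in\{\frac12,\frac14,\dots\}$, depending only on $D,f,g,j,\gamma,N,\rho$, with the following property. Let $a$ be $\rho$-admissible, let $R\le R_0$, and let $\Omega$ be the union of nonempty open sets $\Omega_i\subset\bar B_R(a_i)$, $i=1,\dots,N$. Then $\mathcal J'(\Omega)\neq0$, and every minimiser $V$ of $\mathcal J'(\Omega)$ on $\mathcal B$ has Armijo step size at least $\tau$ and satisfies*
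$$
\int_\Omega(2+\operatorname{div}V)\,dx\le cR|\Omega|. \tag{3.2}
$$
*If $a$ is free, then in addition*
$$
\sum_i|\Omega_i|\big(\nabla j_0(a_i)\cdot V(a_i)+\delta(a_i)|\nabla j_0(a_i)|\big)\le cR|\Omega|. \tag{3.3}
$$
*Under (3.1) one can take $\tau=\frac12$.*

*Proof.* Take $R_0\le\rho/4$ so small that $j_0\ge\rho/2$ on the discs $\bar B_{R_0}(a_i)$. For $b\in(\mathbb R^2)^N$ put $\ell(b):=\sum_i|\Omega_i|\nabla j_0(a_i)\cdot b_i$. Since $|\Omega|^{1/2}\le cR$, Lemma 2.1 gives
$$
\mathcal J'(\Omega)[W]=\int_\Omega j_0\operatorname{div}W\,dx+\ell\big((W(a_i))_i\big)+O(R|\Omega|)\qquad\text{uniformly in }W\in\mathcal B. \tag{3.4}
$$

Suppose that $|b_i|\le\delta(a_i)$ and $|b_i-b_l|\le|a_i-a_l|$ for all $i,l$. Define
$$
W(x):=\Big(1-\frac{4R}\rho\Big)b_i-(x-a_i)\ \text{ on }\bar B_R(a_i),\qquad W:=0\ \text{ on }\partial D.
$$
For $x\in\bar B_R(a_i)$ and $y\in\bar B_R(a_l)$ with $i\ne l$ we have
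$$
|W(x)-W(y)|\le|a_i-a_l|-2R\le|x-y|,\qquad|W(x)|\le\delta(a_i)-3R\le\delta(x).
$$
Thus $W$ is $1$-Lipschitz and extends to an element of $\mathcal B$ with $\operatorname{div}W=-2$ in $\Omega$. From $\mathcal J'(\Omega)[V]\le\mathcal J'(\Omega)[W]$ and (3.4) we obtain
$$
\int_\Omega j_0\,(2+\operatorname{div}V)\,dx+\ell\big((V(a_i))_i\big)-\ell(b)\le cR|\Omega|,
$$
where the integrand is nonnegative. The choice $b_i=V(a_i)$ proves (3.2). If $a$ is free, we may take $b_i=-\delta(a_i)\nabla j_0(a_i)/|\nabla j_0(a_i)|$, with $b_i=0$ at critical points, and obtain (3.3). The choice $b=0$ shows, for small $R_0$, that
$$
\mathcal J'(\Omega)[V]\le\mathcal J'(\Omega)[W]\le-\tfrac\rho2|\Omega|.
$$

Next let $T=\mathrm{id}+tV$ with $0<t\le\frac12$. Since $|T(\Omega)|\le\frac94|\Omega|$, Lemma 2.1 yields
$$
\mathcal J(T(\Omega))=\int_\Omega j_0\circ T\,\det DT\,dx+O(R|\Omega|). \tag{3.5}
$$
A Taylor expansion in $t$ and Lemma 2.1 then give
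$$
\mathcal J(T(\Omega))-\mathcal J(\Omega)-\gamma t\mathcal J'(\Omega)[V]\le\big(-\tfrac12(1-\gamma)\rho t+ct^2+cR\big)|\Omega|. \tag{3.6}
$$
This is negative at $t=\tau$ if we choose first $\tau$ and then $R_0$ small.

Finally assume (3.1) and let $t=\frac12$. Lemma 2.2 and (3.2) imply $\int_\Omega|\det DT-\frac14|\,dx\le cR|\Omega|$. By (3.4) and (3.5), the left hand side of (3.6) is at most
$$
\sum_i|\Omega_i|\Big(\tfrac14j_0(T(a_i))-(1-\gamma)j_0(a_i)-\tfrac\gamma2\nabla j_0(a_i)\cdot V(a_i)\Big)+cR|\Omega|.
$$
As $|V|\le\frac12\operatorname{diam}D$ and $\frac18+\frac\gamma2\le\frac12$, each bracket is at most
$$
\tfrac14\big(\operatorname{diam}(D)\max|\nabla j_0|-(3-4\gamma)\min j_0\big)<0.
$$
Hence $t=\frac12$ is accepted if $R_0$ is small. $\square$

Now fix bounded connected Lipschitz domains $\omega_1,\dots,\omega_N$ containing the origin, and consider
$$
\hat\Omega=\bigcup_{i=1}^N(a_i^0+r\omega_i). \tag{3.7}
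$$
Along a run we write
$$
a_i^k:=\Phi^k(a_i^0),\qquad\Omega_i^k:=\Phi^k(a_i^0+r\omega_i),\qquad\sigma_k:=\prod_{l<k}(1-t_l).
$$

**Theorem 3.2.** *Let $\rho>0$, let $\tau$ be as in Lemma 3.1, and let $1-\tau^2<\theta<1$. There are $r_0,C>0$ such that the following holds for $r\le r_0$ and every run starting from (3.7).*

*a) If $a^0,\dots,a^k$ are $\rho$-admissible, then the run does not stop at $\Omega^k$, and*
$$
t_k\ge\tau,\qquad\operatorname{diam}\Omega_i^k\le Cr\theta^k,\qquad|\omega_i|\le\frac{|\Omega_i^k|}{(r\sigma_k)^2}\le|\omega_i|+Cr.
$$

*b) If in addition $a^k$ is free and $\nabla j_0(a_i^k)\ne0$, then*
$$
\Big|a_i^{k+1}-a_i^k+t_k\,\delta(a_i^k)\frac{\nabla j_0(a_i^k)}{|\nabla j_0(a_i^k)|}\Big|^2\le\frac{Cr\theta^k}{|\nabla j_0(a_i^k)|}. \tag{3.8}
$$

*c) If all $a^k$ are $\rho$-admissible, then the indicator functions of suitable translates of $(r\sigma_k)^{-1}\Omega_i^k$ converge in $L^1(\mathbb R^2)$ to that of a set $\omega_i^\infty$ with $|\omega_i^\infty\,\triangle\,\omega_i|\le Cr^{1/4}$.*

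*Proof.* Let $\omega$ be the disjoint union of the $\omega_i$. For $y\in\omega_i$ and $x=\Phi^k(a_i^0+ry)$ we set
$$
\Psi^k(y):=\frac{x-a_i^k}{r\sigma_k},\qquad G_k(y):=\frac{I+t_kDV^k(x)}{1-t_k},\qquad e_k(y):=2+\operatorname{div}V^k(x).
$$
Since $\Phi^k$ is bi-Lipschitz, the chain rule gives $D\Psi^{k+1}=G_kD\Psi^k$ a.e., and $\Psi^0=\mathrm{id}$. Put
$$
w_k:=\det D\Psi^k=\prod_{l<k}\det G_l,\qquad n_k:=\prod_{l<k}|G_l|,\qquad L_k:=\prod_{l<k}\frac{1+t_l}{1-t_l}.
$$
Lemma 2.2 shows that a.e. in $\omega$
$$
|D\Psi^k|\le n_k\le\min(w_k,L_k),\qquad0\le w_{k+1}-w_k\le2e_kw_k,\qquad0\le n_{k+1}-n_k\le2e_kw_k. \tag{3.9}
$$
Choose $\alpha>2$ so close to $2$ that $\alpha'=\frac\alpha{\alpha-1}$ satisfies $(1-\tau^2)2^{2-\alpha'}\le\theta$. Morrey's inequality on the fixed domains $\omega_i$ provides $C_0$ with
$$
R_k:=\max_i\operatorname{diam}\Omega_i^k\le C_0\,r\sigma_k\Big(\frac1{|\omega|}\int_\omega n_k^\alpha\,dy\Big)^{1/\alpha}. \tag{3.10}
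$$

a) Let $2C_0r_0\le R_0$ and $\vartheta_k:=L_k\sigma_k^{\alpha'}$. We prove by induction that
$$
R_k\le2C_0r\vartheta_k\qquad\text{and}\qquad t_k\ge\tau. \tag{3.11}
$$
All constants below are independent of $k$, $r$ and the run. Assume (3.11) for all indices $l<k$. For these indices
$$
\frac{\vartheta_{l+1}}{\vartheta_l}=(1-t_l^2)(1-t_l)^{\alpha'-2}\le\theta,
$$
so that $\vartheta_l\le\theta^l$ for $l\le k$. Thus Lemma 3.1 applies to $\Omega^l$ for $l<k$, and a change of variables turns (3.2) into $\int_\omega e_lw_l\le cR_l\int_\omega w_l$. Together with (3.9) and $\sum_{l<k}R_l\le cr$ this implies
$$
\int_\omega w_l\,dy\le|\omega|+cr\quad(l\le k),\qquad\int_\omega e_lw_l\,dy\le cr\vartheta_l\quad(l<k). \tag{3.12}
$$
By (3.9) and $L_{l+1}\le3L_l$ we have $n_{l+1}^\alpha-n_l^\alpha\le cL_l^{\alpha-1}e_lw_l$. Summing over $l$ gives
$$
\frac1{|\omega|}\int_\omega n_k^\alpha\,dy\le1+cr\sum_{l<k}\mu_l,\qquad\mu_l:=L_l^{\alpha-1}\vartheta_l=\Big(\frac{\vartheta_l}{\sigma_l}\Big)^\alpha,
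$$
where the last identity uses $(\alpha'-1)\alpha=\alpha'$. Now $\mu_0=1$ and
$$
\frac{\mu_{l+1}}{\mu_l}=(1+t_l)^\alpha(1-t_l)^{\alpha'-\alpha}\ge1+\tau.
$$
Hence $\mu_k\ge1$ and $\sum_{l<k}\mu_l\le\mu_k/\tau$. Inserting this into (3.10), we find for small $r_0$ that
$$
R_k\le C_0r\sigma_k\big((1+cr)\mu_k\big)^{1/\alpha}=C_0r(1+cr)^{1/\alpha}\vartheta_k\le2C_0r\vartheta_k\le R_0.
$$
Lemma 3.1 now applies to $\Omega^k$, so the run continues and $t_k\ge\tau$. This proves (3.11). The area bounds follow from $|\Omega_i^k|=(r\sigma_k)^2\int_{\omega_i}w_k$, $w_k\ge1$ and (3.12).

b) All summands in (3.3) are nonnegative, and $|\Omega^k|\le c|\Omega_i^k|$ by a). Evaluating at $a_i^k$ and writing $\nu=\nabla j_0/|\nabla j_0|$, we infer from $|V^k|\le\delta$ that
$$
|V^k+\delta\nu|^2\le2\delta(\delta+\nu\cdot V^k)\le\frac{cR_k}{|\nabla j_0|}.
$$
Since $a_i^{k+1}=a_i^k+t_kV^k(a_i^k)$, this proves (3.8).

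c) Lemma 2.2, (3.9), (3.12) and the Cauchy–Schwarz inequality give
$$
\int_\omega|D\Psi^{k+1}-D\Psi^k|\,dy\le\int_\omega\sqrt{2e_k}\,w_k\,dy\le c(r\theta^k)^{1/2}.
$$
Fix $i$ and add a constant to each $\Psi^k$ so that $\Psi^k-\mathrm{id}$ has mean zero on $\omega_i$. By Poincaré's inequality the increments of $\Psi^k$ are summable in $W^{1,1}(\omega_i)$. Hence $\Psi^k\to\Psi$ and $D\Psi^k\to D\Psi$ in $L^1$ and a.e., with $\|\Psi-\mathrm{id}\|_{L^1}\le cr^{1/2}$. By monotone convergence, $w_k\to\det D\Psi$ in $L^1$. For bounded continuous $\eta$ it follows that
$$
\int_{\Psi^k(\omega_i)}\eta\,dx=\int_{\omega_i}\eta\circ\Psi^k\,w_k\,dy\to\int_{\omega_i}\eta\circ\Psi\,\det D\Psi\,dy=\int_{\mathbb R^2}\eta\,\mathcal N\,dx.
$$
The last equality is the area formula for Sobolev maps [Haj93], in which $\mathcal N(x)$ counts the preimages of $x$ outside a fixed null set. As a weak limit of indicator functions, $\mathcal N$ is at most $1$. Being integer valued, it is the indicator function of a set $\omega_i^\infty$. The indicator functions converge weakly in $L^2$ and the areas converge, so they converge strongly in $L^2$, and thus in $L^1$.

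Finally take $\eta=\min(1,r^{-1/4}\operatorname{dist}(\cdot,\mathbb R^2\setminus\omega_i))$. Since $\det D\Psi\ge1$ and $\partial\omega_i$ is Lipschitz,
$$
|\omega_i^\infty\cap\omega_i|\ge\int_{\omega_i}\eta\circ\Psi\,dy\ge\int_{\omega_i}\eta\,dy-cr^{1/4}\ge|\omega_i|-cr^{1/4}.
$$
Together with $|\omega_i^\infty|\le|\omega_i|+cr$ this completes the proof. $\square$

The Armijo rule does not damp the motion (3.8), because the loss of area pays for an increase of $j_0$ along a step. The admissibility of all $a^k$ will be verified in Theorem 3.5 and in Section 4.

### 3.2 Exponential growth of the deformations

We first study (3.8) with $t_k=\frac12$ in the half-plane $\mathbb H=\{x=(\xi,h):h>0\}$, where $\delta(x)=h$. There, two points form a free pair exactly when $(\xi-\xi')^2>4hh'$. We call $x\to x'$ a *hop* if $|x'-x|=h/2$.

A continuous motion of three distinct points of $\mathbb H$ is said to *perform $n$ plaits* if their abscissae are pairwise distinct except at $2n$ intermediate instants. At these instants, alternately, the left point crosses above the middle one and the right point crosses above the middle one.

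**Lemma 3.3.** *There are $M\in\mathbb N$ and a polynomial $Q$ such that*
$$
F(x):=x-\frac h2\,\frac{\nabla Q(x)}{|\nabla Q(x)|}
$$
*has an orbit $(z_k)_{k\in\mathbb Z}$ in $\mathbb H\cap\{\nabla Q\ne0\}$ of minimal period $3M$ with the following properties:*

*a) each triple $X_k=(z_k,z_{k+M},z_{k+2M})$ is free;*

*b) the piecewise affine motion through $X_0,\dots,X_M$ performs one plait;*

*c) the iterate $F^{3M}$ has vanishing Jacobian matrix at $z_0$.*

*Proof.* We begin by building a closed chain of hops. The *left pass* starts from the points
$$
(-\tfrac94,1),\qquad(0,\tfrac1{100}),\qquad(10,\tfrac1{100})
$$
and lets each of them make nine horizontal hops to the right. In all ten triples the first two abscissae differ by at least $\frac14-\frac9{200}>\frac15$, and the third point is far away. So these triples are free. The left point crosses once above the middle one. The *right pass* is the mirror image of the left pass under $\xi\mapsto30-\xi$.

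Call a triple *wide* if $|\xi-\xi'|>2(h+h')$ for any two of its points. Both passes begin and end with wide triples. If each point of a wide triple hops, the new horizontal distances exceed $\frac32(h+h')$, which is at least the sum of the new heights. The new triple is therefore free and has the same left-to-right order. Moreover, the wide triples, listed from left to right, form an open convex subset of $\mathbb H^3$.

Two hops can realise any small displacement. Indeed, for $z'=z$ the equations
$$
|Y-z|-\tfrac12h(z)=0,\qquad|Y-z'|-\tfrac12h(Y)=0
$$
are solved by $Y=z+(\frac12h(z),0)$. Their gradients with respect to $Y$ at this solution are $(1,0)$ and $(1,-\frac12)$. The implicit function theorem and scaling give a smooth solution $Y(z,z')$ for $|z'-z|<c\,h(z)$, and $z\to Y\to z'$ are hops.

Join the end of each pass to the beginning of the other by a segment of wide triples. Divide each segment finely into at least three parts, and connect consecutive triples by two hops. We obtain a closed chain of $M$ free triples which performs one plait. It permutes the three points cyclically, so their paths form a single closed sequence of hops $z_0\to z_1\to\dots\to z_{3M}=z_0$, with $z_0=(-\frac94,1)$.

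Next we make these $3M$ points distinct. Call the points of the inner subdivision triples *nodes*, and perturb the nodes slightly and independently. Each intermediate point $Y$ depends on its one or two adjacent nodes, and different intermediate points have different sets of adjacent nodes. The points of the passes are fixed and distinct. Consider two entries $y,y'$ of the sequence that do not both belong to the passes. If they are joined by a hop, they are distinct. Otherwise, after possibly exchanging them, there is a node $z$ such that $y$ is $z$ or is joined to $z$ by a hop, while $y'$ does not depend on $z$. With the other nodes fixed, the equation $y=y'$ confines $z$ to a point, a circle or an ellipse. By Fubini's theorem, almost every small perturbation makes all points distinct.

By Hermite interpolation there is now a polynomial $Q$ with
$$
\nabla Q(z_k)=\frac{2(z_k-z_{k+1})}{h(z_k)}\quad\text{for all }k,\qquad Q_{\xi h}=Q_{hh}=4\quad\text{at }z_0\text{ and }z_1.
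$$
These gradients are unit vectors, so $F(z_k)=z_{k+1}$. At $z_0$ and $z_1$ we have $h=1$ and $\nu:=\nabla Q=(-1,0)^{\mathsf T}$, whence
$$
DF=I-\tfrac12\nu\,(0,1)-\tfrac12(I-\nu\nu^{\mathsf T})D^2Q=\begin{pmatrix}1&\frac12\\-2&-1\end{pmatrix}.
$$
The square of this matrix is zero, which proves c). $\square$

The following lemma is a quantitative form of the stretching principle of [BAS00].

**Lemma 3.4.** *Let $D\subset\mathbb H$, and let $(\Phi_s)_{0\le s\le S}$ be an isotopy of $\mathbb R^2$ with $\Phi_0=\mathrm{id}$, $\Phi_s=\mathrm{id}$ outside $D$, and $\Phi_S$ Lipschitz. Suppose that the trajectories of three points of $D$ perform $n$ plaits, and that their abscissae are at least $d_0>0$ apart at $s=0$ and at $s=S$. Then*
$$
\int_D|D\Phi_S|\,dx\ge d_0\big(d_0(2^n-1)-\mathcal H^1(\partial D)\big).
$$

*Proof.* Fix a base point below $\mathbb H$. When the abscissae are distinct, the fundamental group of the thrice punctured plane is freely generated by loops $\beta_1,\beta_2,\beta_3$. The loop $\beta_i$ runs below $\mathbb H$ to the abscissa of the $i$-th point from the left, rises vertically, encircles that point and returns. The word of a loop in general position is read off from its crossings with the three vertical rays that point upwards from the punctures.

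Integers $(m_1,m_2,m_3)$, called colours, define a homomorphism into the isometry group of $\mathbb R$ that sends $\beta_i$ to the reflection $y\mapsto2m_i-y$. Take the colours $(-1,0,1)$ at time $S$, and pull the homomorphism back to time $s$ by $\Phi_S\circ\Phi_s^{-1}$.

The colours are constant between crossings. At a crossing, the generator of the upper point is conjugated by that of the lower point or its inverse, and the other two generators are unchanged. So the colour of the upper point is reflected in that of the lower one. Going backwards in time, the two kinds of crossings thus replace $(m_1,m_2,m_3)$ by
$$
(2m_1-m_2,\,m_1,\,m_3)\qquad\text{and}\qquad(m_1,\,m_3,\,2m_3-m_2).
$$
The differences $(d_1,d_2)=(m_2-m_1,m_3-m_2)$ become $(d_1,d_1+d_2)$ and $(d_1+d_2,d_2)$ respectively. Starting from $(1,1)$, each plait at least doubles $\min(d_1,d_2)$. Hence $d_1\ge2^n$ at time $0$.

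Let $\xi_0$ lie strictly between the initial abscissae of the middle and right points, and let $\Gamma$ be the boundary of the convex set $D\cap\{\xi<\xi_0\}$. At time $0$ this loop crosses the first two rays once each and misses the third. Its isometry, which is defined up to conjugation, is therefore a translation of length $2d_1\ge2^{n+1}$. The same is then true of $\Phi_S(\Gamma)$ with the colours $(-1,0,1)$.

Approximate $\Phi_S(\Gamma)$ by a homotopic polygon in general position, increasing its length arbitrarily little. Split its word into maximal blocks of letters with equal index. Each block acts as the identity or as the reflection in $-1$, $0$ or $1$, so it increases $|y|$ by at most $2$. There are thus at least $2^n$ blocks. Between consecutive blocks the polygon travels a distance of at least $d_0$. It follows that
$$
d_0(2^n-1)\le\operatorname{length}\Phi_S(\Gamma)\le\mathcal H^1(\partial D)+\int_{\{h:(\xi_0,h)\in D\}}|\partial_h\Phi_S(\xi_0,h)|\,dh.
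$$
We conclude by integrating over an interval of values $\xi_0$ of length $d_0$. $\square$

We can now prove our second main result.

**Theorem 3.5.** *Let $D\subset\mathbb R^2$ be open, bounded and convex, and let $\gamma<\frac34$. There are a polynomial $P$, positive on $\bar D$, nonempty open sets $O_1,O_2,O_3\Subset D$, and numbers $\varepsilon,c>0$, $\lambda>1$ with the following property. For all $f,g,j$ as in Section 2.1 with $\|j_0-P\|_{C^1(\bar D)}<\varepsilon$ and all $\omega_1,\omega_2,\omega_3$, there is $r_0>0$ such that every run starting from (3.7) with $a_i^0\in O_i$ and $r\le r_0$ is infinite and satisfies*
$$
t_k=\tfrac12\qquad\text{and}\qquad\int_D|D\Phi^k|\,dx\ge c\lambda^k\qquad\text{for all }k\in\mathbb N_0.
$$

*Proof.* Let $Q,F,z_k$ be as in Lemma 3.3. By property c), every small disc $U_0$ centred at $z_0$ satisfies $F^{3M}(\bar U_0)\subset U_0$. Put $U_{3M}=U_0$ and choose successively, for $k=3M-1,\dots,1$, small open neighbourhoods $U_k$ of $F^k(\bar U_0)$ with $F(\bar U_k)\subset U_{k+1}$. Extend the indices periodically.

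We take these sets so small that the $3M$ closures are disjoint and lie in $\mathbb H\cap\{\nabla Q\ne0\}$, and that all triples in
$$
\mathcal U_k:=\bar U_k\times\bar U_{k+M}\times\bar U_{k+2M}
$$
are free and have the left-to-right order of $X_k$. We also require that they have diameter less than $\frac14$, so that the upper and lower points of a pass keep their roles. Every piecewise affine motion through $\mathcal U_0,\dots,\mathcal U_{nM}$ then performs $n$ plaits.

Choose Cartesian coordinates in which $D\subset\mathbb H$ and a disc contained in $D$ touches $\partial\mathbb H$ at the origin. Then $\kappa^{-1}\delta(\kappa x)\to h$ as $\kappa\to0$, locally uniformly in $\mathbb H$. Set $P(x):=K+Q(x/\kappa)$ and
$$
F_{j_0}(x):=x-\frac{\delta(x)}2\,\frac{\nabla j_0(x)}{|\nabla j_0(x)|}.
$$
Fix $\kappa$ so small that all triples in $\kappa\,\mathcal U_k$ are free in $D$ and $F_P(\kappa\bar U_k)\subset\kappa U_{k+1}$ for all $k$. Then fix $K$ so large that $P$ satisfies (3.1). If $\varepsilon$ is small, each $j_0$ with $\|j_0-P\|_{C^1}<\varepsilon$ satisfies (3.1), has no critical point in the sets $\kappa\bar U_k$, and obeys
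$$
F_{j_0}(\kappa\bar U_k)\subset\kappa U_{k+1}\qquad\text{for all }k. \tag{3.13}
$$
By compactness there are $\rho,d_0>0$ such that all triples in $\kappa\,\mathcal U_k$ are $\rho$-admissible and have abscissae at least $d_0$ apart.

Let $O_i:=\kappa U_{(i-1)M}$. We claim that $a^k\in\kappa\,\mathcal U_k$ for all $k$. If this holds up to the index $k$, then Theorem 3.2 with $\tau=\frac12$ gives $t_k=\frac12$ and
$$
|a_i^{k+1}-F_{j_0}(a_i^k)|\le Cr^{1/2},
$$
with $C$ independent of $k$. For small $r_0$, (3.13) yields the claim for $k+1$.

Under the isotopy $\Phi_s=(\mathrm{id}+\frac{s-k}2V^k)\circ\Phi^k$, $k\le s\le k+1$, the points $a_i^0$ move piecewise affinely through the positions $a_i^k$. They perform $n$ plaits up to time $nM$, and Lemma 3.4 gives
$$
\int_D|D\Phi^{nM}|\,dx\ge d_0\big(d_0(2^n-1)-\mathcal H^1(\partial D)\big).
$$
Since $|D\Phi^{k+1}|\ge\frac12|D\Phi^k|$ a.e. and $\Phi^0=\mathrm{id}$, the assertion follows with $\lambda=2^{1/M}$. $\square$

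The theorem covers, for instance, $j=\frac12(u-u_d)^2$ with any $u_d\in C^2(\bar D)$ that is $C^1$-close to $\sqrt{2P}$, together with any state equation (2.1).

### 3.3 Convergence to a non-stationary shape

In [DHH26] the bound (1.3) is used to control the length of $\partial\Omega^k$, so that the indicator functions of $\Omega^k$ converge to that of the Hausdorff limit. We now construct a run in which ever more thin slots are cut into a polygon. The first step is to create one small slot.

**Lemma 3.6.** *There are $n_0\in\mathbb N$ and $1$-Lipschitz fields $Z_1,\dots,Z_{n_0}$ on $\mathbb R^2$, vanishing outside $B_3(0)$, such that*
$$
(\mathrm{id}+\tfrac12Z_{n_0})\circ\dots\circ(\mathrm{id}+\tfrac12Z_1)(\mathbb H)=\mathbb H\setminus([-1,1]\times[0,1]).
$$

*Proof.* For $s\in[0,1]$ define $c_s:\mathbb R\to\mathbb R^2$ by $c_s(\xi)=(\xi,0)$ for $|\xi|\ge1$, by $c_s(\pm\frac12)=(\pm\frac{1+s}2,s)$, and by affine interpolation in between. These simple polygonal curves are bi-Lipschitz uniformly in $s$. They satisfy $c_s=c_0+s(c_1-c_0)$ and $c_s([-1,1])\subset B_2(0)$. With $s=(l-1)/n_0$, set
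$$
Z_l:=\tfrac2{n_0}(c_1-c_0)\circ c_s^{-1}\ \text{ on }c_s(\mathbb R),\qquad Z_l:=0\ \text{ outside }B_3(0).
$$
For large $n_0$ these maps are $1$-Lipschitz, and we extend them by Kirszbraun's theorem. The homeomorphism $\mathrm{id}+\frac12Z_l$ sends $c_{(l-1)/n_0}(\mathbb R)$ to $c_{l/n_0}(\mathbb R)$. Being the identity outside $B_3(0)$, it sends the region above the first curve to the region above the second. $\square$

**Theorem 3.7.** *For all $D,f,g$ and every $\gamma\in(0,1)$ there are an integrand $j=j(x)\in C_c^\infty(D)$, simply connected polygons $\hat\Omega,\Omega^\infty\Subset D$, and a run starting from $\hat\Omega$ such that $\Omega^k\to\Omega^\infty$ in the Hausdorff complementary metric, while*
$$
\mathcal J'(\Omega^\infty)\ne0\qquad\text{and}\qquad\lim_{k\to\infty}\mathcal J(\Omega^k)=\min\mathcal J<\mathcal J(\Omega^\infty).
$$

*Proof.* If $j$ depends only on $x$, then $p=0$ and $\mathcal J'(\Omega)[W]=\int_\Omega\operatorname{div}(jW)\,dx$. Similarity transformations then map runs to runs, so we may assume $B_{10}(0)\subset D$. With $x=(\xi,h)$, let
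$$
j(x):=-\zeta(\xi)\psi(h).
$$
Here $0\le\zeta\in C_c^\infty((-4,4))$ equals $1$ on $[-2,2]$, and $0\le\psi\in C_c^\infty((1,\frac32))$ has integral $1$. Clearly $\min\mathcal J=\int_Dj\,dx$.

Let $\Sigma:=(-4,4)\times(1,\frac32)$, and let $A\subset[-1,1]$ be a nonempty finite union of nondegenerate compact intervals. We say that $\Omega$ has *section* $A$ if $\Sigma\setminus\Omega=A\times(1,\frac32)$. In this case
$$
\mathcal J(\Omega)=\min\mathcal J+|A|,\qquad\mathcal J'(\Omega)[W]=\int_{\Sigma\setminus\Omega}\operatorname{div}(\psi W)\,dx=\int_{\Sigma\setminus\Omega}\psi\,\partial_\xi W_1\,dx\ge-|A| \tag{3.14}
$$
for $W\in\mathcal B$. Hence every $V\in\mathcal B$ with $\partial_\xi V_1=-1$ a.e. in $\Sigma\setminus\Omega$ is a steepest descent direction. If $(\mathrm{id}+\frac12V)(\Omega)$ has section $A'$, the step size $\frac12$ is accepted exactly when
$$
|A'|\le(1-\tfrac\gamma2)|A|. \tag{3.15}
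$$

Let $\Pi:=(-4,4)\times(0,5)$. A *comb* is obtained from $\Pi$ by removing finitely many slots $I_n\times[0,h_n]$ with $0<h_n\le4$. Here $I_n$ is a nondegenerate compact interval with centre $\xi_n$, and the concentric intervals $2I_n$ of twice the length are required to be disjoint subsets of $(-1,1)$. Let $v(\xi):=\xi_n-\xi$ on $I_n$, let $v:=0$ outside the intervals $2I_n$, and interpolate affinely. Then $v$ is $1$-Lipschitz.

We use two kinds of steps, both of size $\frac12$. In each, $V$ is prescribed on $[-4,4]\times[-1,5]$, where it is $1$-Lipschitz and bounded by $3$. This rectangle has distance more than $3$ from $\partial D$, so $V$ extends to an element of $\mathcal B$.

*Growing.* Let $V:=\big(v(\xi),\max(0,\min(h,4-h))\big)$. Then $\mathrm{id}+\frac12V$ maps $\Pi$ onto itself and a comb to a comb. The centres $\xi_n$ are fixed and all widths are halved. A height $h_n\le2$ becomes $\frac32h_n$, and a height $h_n\ge2$ becomes $2+\frac12h_n$. Under repeated growing, all heights tend to $4$.

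*Inserting.* Suppose that $[\xi_*-3\eta,\xi_*+3\eta]\subset(-1,1)$ misses all $2I_n$. For $l=1,\dots,n_0$ use
$$
V(x):=(v(\xi),0)+\eta Z_l\Big(\frac{x-(\xi_*,0)}\eta\Big),
$$
where $v$ is formed from the current intervals $I_n$. The two terms have disjoint supports, and the second vanishes on $\Sigma$. Each of these steps halves the existing widths and leaves the heights unchanged. By Lemma 3.6, the result after $n_0$ steps is a comb with the additional slot $[\xi_*-\eta,\xi_*+\eta]\times[0,\eta]$.

Now let $\xi_1=0,\xi_2,\xi_3,\dots$ be distinct points that are dense in $(-1,1)$, and put
$$
\hat\Omega:=\Pi\setminus([-\tfrac14,\tfrac14]\times[0,4]).
$$
Suppose that we have reached a comb with centres $\xi_1,\dots,\xi_n$ and all heights at least $\frac32$. We grow until $\xi_{n+1}$ lies outside all doubled intervals, and denote by $b$ the total width at that moment. We then choose $\eta=(\frac23)^m$, $m\in\mathbb N$, so small that insertion at $\xi_{n+1}$ is possible and
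$$
\eta\le(1-\gamma)2^{-n_0-1}b. \tag{3.16}
$$
We insert the new slot and grow $m+1$ times.

All these steps use steepest descent directions by (3.14). Before the last step the new slot has height at most $1$ and does not meet $\Sigma$. Thus all steps but the last have $|A'|=\frac12|A|$ and satisfy (3.15). In the last step the new height jumps from $1$ to $\frac32$, and
$$
|A|=2^{-n_0-m}b,\qquad|A'|=\tfrac12|A|+2^{-m}\eta,
$$
so that (3.15) follows from (3.16). We have reached a comb with $n+1$ slots of height at least $\frac32$. Induction on $n$ yields an infinite run, along which $\mathcal J(\Omega^k)\to\min\mathcal J$ by (3.14) and (3.15).

Let $\Omega^\infty:=\Pi\setminus([-1,1]\times[0,4])$. Every $\Omega^k$ contains $\Omega^\infty$. It protrudes from $\Pi$ only during insertions, and then by at most $3\eta$, which tends to zero by (3.16). For each $n$ and each $h<4$, the segment $\{\xi_n\}\times[0,h]$ lies outside $\Omega^k$ for all large $k$. By density, $\bar D\setminus\Omega^k\to\bar D\setminus\Omega^\infty$ in the Hausdorff distance.

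Finally, $\Omega^\infty$ has section $[-1,1]$. Hence (3.14) gives $\mathcal J(\Omega^\infty)=\min\mathcal J+2$, and $\mathcal J'(\Omega^\infty)[W]=-2$ for any $W\in\mathcal B$ equal to $(-\xi,0)$ on $[-1,1]\times[1,\frac32]$. $\square$

## 4 Examples

We close with some concrete consequences of Theorems 3.2 and 3.5.

*A single component.* Let $N=1$ and $j_0>0$ on $\bar D$. Suppose that $\nabla j_0(y)\cdot\nu>0$ whenever $\nu$ is the outer unit normal of a supporting line at $y\in\partial D$. Then, for every $a^0\in D$ and small $r$, all $a^k$ are admissible, so Theorem 3.2 describes the entire run.

To see this, choose $\rho\le\min(\delta(a^0),\min j_0)$ so small that $\nabla j_0(x)\cdot\nu\ge c>0$ for all such $y,\nu$ and all $x\in\bar D$ with $|x-y|\le4\rho$. If $\delta(a^k)\ge2\rho$, then $\delta(a^{k+1})\ge\rho$. If $\rho\le\delta(a^k)<2\rho$, let $y$ be a boundary point nearest to $a^{k+1}$, with normal $\nu$. Then $|y-a^k|\le4\rho$, and (3.8) gives $(a^{k+1}-a^k)\cdot\nu\le0$ for small $r$. Therefore
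$$
\delta(a^{k+1})=(y-a^{k+1})\cdot\nu\ge(y-a^k)\cdot\nu\ge\delta(a^k).
$$

For instance, let $D$ be the unit disc and $j_0=1+\epsilon|x|^2$ with $0<4\epsilon<3-4\gamma$. Then $t_k=\frac12$, and a small square vanishes while remaining close to a square in the sense of Theorem 3.2 c). Up to the error in (3.8), its distance from the origin follows the expanding tent map $s\mapsto|\frac32s-\frac12|$.

*The experiment of [DHH26].* By (3.8), the admissible positions of a single small component can converge only to a critical point of $j_0$. In [DHH26, Section 4] one has $j_0=\frac12(\frac4\pi-|x|^2)^2$, and the vanishing square is centred at the critical point $0$. If a sufficiently small square is instead centred at a nearby point $a^0\ne0$, then (3.8) shows that the very first step moves it by at least $\frac\tau2\delta(a^0)$.

*Vanishing holes.* Let $j=-P(x)$ with $P$ from Theorem 3.5, and let the reference domain be $D$ with three small closed discs centred at $a_i^0\in O_i$ removed. This connected set is not compactly contained in $D$, but Algorithm 2.1 still makes sense. Passing to complements changes the functional into $\int_\Omega P\,dx$ up to a constant, so the directions and step sizes are those of Theorem 3.5. The deformations again grow exponentially. Moreover, $a_1^k\notin\Omega^k$, while for large $k$ a disc of fixed radius about $a_1^k$ lies in $\Omega^{k+1}$. Hence no run converges in the Hausdorff complementary metric.

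*Fixed meshes.* On a quasi-uniform triangulation of mesh size $h_0$, continuous piecewise affine maps $\bar D\to\bar D$ satisfy $|D\Phi|\le c/h_0$. By Lemma 3.4, a finite element iteration without remeshing can therefore follow the motion in Theorem 3.5 for at most $O(|\log h_0|)$ steps.
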